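# Best-response dynamics in zero-sum stochastic games with and without discounting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study three continuous-time best-response processes in finite two-player zero-sum stochastic games with known payoffs and transitions. For any discount factor $\delta\in(0,1)$, we give an autonomous dynamic that converges to the value and to the set of stationary optimal strategies at rate $e^{-(1-\delta)t/16}$. We then treat limit-average payoffs, with no assumption on the transitions. A player rehearses the first dynamic before play, runs a variant of it for one unit of time per stage, and adjusts her discount factor to her realised payoffs in the manner of Mertens and Neyman. Against every opponent, this guarantees the limit-average value up to an error that vanishes as the rehearsal lengthens and her initial patience grows with it. Finally, in a continuous-time embedding of the game, the same guarantee holds for a player who, after the same rehearsal, always best-responds to a weighted average of her opponent's observed actions.

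*JEL classification:* C73

*Keywords:* Stochastic games; Best-response dynamics; Limit-average payoff; Uniform value; Rate of convergence

## 1. Introduction

Players who repeatedly adjust towards best responses learn to play a zero-sum matrix game optimally. Leslie, Perkins and Xu (2020), henceforth LPX, extend this to discounted stochastic games. Their players best-respond in auxiliary games built from estimated continuation payoffs, and revise those estimates ever more slowly. Their Theorem 3.1 shows that the process converges to the set of stationary optimal strategies.

LPX close with two questions. Can a dynamic of this kind succeed under limit-average payoffs? And can it offer a guarantee to a player whose opponent does not follow it? We give positive answers for every finite zero-sum stochastic game, in the sense of guaranteeing the value up to an arbitrarily small error after a rehearsal of the dynamic before play. We also replace their polynomial rate of convergence by an exponential one.

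Section 3 concerns discounted games. We keep the adjustment of strategies used by LPX, but move all continuation payoffs at a common speed, proportional to the largest current Bellman error. No adjustment rate has to vanish with time. The error decays as $e^{-(1-\delta)t/16}$, with an exponent that does not depend on the size of the game. For comparison, the error in the dynamic of LPX can be of order $t^{-(1-\delta)}$.

Section 4 contains our main result, on limit-average payoffs. Stationary strategies can then be worthless, so the dynamic has to react to realised play. Mertens and Neyman (1981) showed how to do so by varying a discount factor, but their player needs the values and optimal strategies of discounted games with arbitrarily high patience. Our player needs none of these. She stores one strategy profile, one vector of continuation payoffs and one counter, and performs one unit of best-response adjustment per stage.

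The difficulty is that the discount factors she uses have a strictly positive infinite product. The usual argument, in which discounting gradually erases errors in the continuation payoffs, is therefore unavailable. We instead let the continuation payoffs move only downwards during play. The cumulative loss from imperfect adjustment is then controlled by their total descent, and this descent is controlled by the variation of the discounted value.

In Section 5 the same argument is applied to fictitious play in continuous time, where beliefs are formed from the opponent's actual actions. Related work is discussed in Section 6, and the full proofs are in the appendices.

## 2. The game models

### 2.1. Zero-sum stochastic games

A game $\Gamma$ has a set $S$ of $d<\infty$ states and finite action sets $A_s^1,A_s^2$ in each state $s$. An action pair $a$ in state $s$ gives Player 1 the payoff $r_s(a)$, normalised to lie in $[0,1]$, and leads to state $z$ with probability $P_{s,z}(a)$. Player 1 maximises and Player 2 minimises. Functions of action pairs are extended bilinearly to mixed actions. We write $P_s(a)u=\sum_zP_{s,z}(a)u_z$, and $\|\cdot\|$ is the maximum norm.

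The state and payoff at stage $n\ge1$ are $s_n$ and $r_n$. Strategies may depend on the whole history. A stationary strategy of Player $i$ is a vector $x^i=(x_s^i)_{s\in S}$ with $x^i_s\in\Delta(A_s^i)$.

For $\delta\in(0,1)$, the discounted payoff is $\mathbb E[(1-\delta)\sum_n\delta^{n-1}r_n]$. We index the discounted game by its *interest rate* $\lambda=(1-\delta)/\delta$, and denote its vector of values by $v^\lambda$.

Bewley and Kohlberg (1976) prove that, for small $\lambda$, $v^\lambda$ is a convergent power series in a fractional power of $\lambda$. Hence there are $v\in[0,1]^S$, $\gamma\in(0,1]$ and $C>0$ such that, for all sufficiently small $\lambda$,

$$\|v^\lambda-v\|\le C\lambda^\gamma,\qquad \Big\|\frac{dv^\lambda}{d\lambda}\Big\|\le C\lambda^{\gamma-1}.\tag{2.1}$$

Mertens and Neyman (1981) prove that $v$ is also the value for limit-average payoffs.

### 2.2. The auxiliary games

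Given continuation payoffs $u\in\mathbb R^S$, the auxiliary game in state $s$ has payoff

$$f_{s,u}(a)=(1-\delta)r_s(a)+\delta P_s(a)u.$$

We mostly use the strategically equivalent payoff

$$g_s(a;u,\lambda)=\frac{f_{s,u}(a)-u_s}{\delta}=\lambda\big(r_s(a)-u_s\big)+P_s(a)u-u_s,\tag{2.2}$$

and omit arguments that are clear. Let $R_s(u,\lambda)$ be the value of this matrix game, and let $br_s^i$ be the mixed best-response correspondence of Player $i$ in it. Shapley (1953) proves that

$$R_s(v^\lambda,\lambda)=0\quad\text{for all }s.\tag{2.3}$$

For a stationary profile $x$, put

$$H_s=\max_{a^1}g_s(a^1,x_s^2),\qquad L_s=\min_{a^2}g_s(x_s^1,a^2).$$

The *energy* in state $s$ is $w_s=H_s-L_s$, and $W=\max_sw_s$. Both $R_s$ and $g_s(x_s)$ lie in $[L_s,H_s]$. The players compute best responses; $R_s$ and $v^\lambda$ appear only in the analysis.

Solution trajectories are absolutely continuous, and statements about their derivatives hold almost everywhere. The inclusions (3.1) and (4.3) below are upper semicontinuous, with nonempty compact convex values and linear growth, so they have solutions for all time (Aubin and Cellina, 1984).

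## 3. The equal-speed best-response dynamic

Fix $\delta\in(0,1)$. Let $\operatorname{Sgn}(c)$ be the sign of $c$ if $c\ne0$, and let $\operatorname{Sgn}(0)=[-1,1]$. From any profile $x(0)$ and any $u(0)\in[0,1]^S$, the *equal-speed best-response dynamic* is

$$\begin{cases}\dot u_s\in\sigma\operatorname{Sgn}\big(f_{s,u}(x_s)-u_s\big),\qquad \sigma=\frac18\max_{z\in S}|f_{z,u}(x_z)-u_z|,\\[2pt] \dot x_s^i\in br_s^i(x_s^{-i})-x_s^i,\qquad i=1,2.\end{cases}\tag{3.1}$$

The dynamic of LPX has $\dot u_s=(f_{s,u}(x_s)-u_s)/t$ in place of the first line. Thus only the speed of revision has changed.

**Theorem 3.1.** *Let $\Gamma$ be a finite zero-sum stochastic game with payoffs in $[0,1]$ and discount factor $\delta\in(0,1)$. Put*

$$\eta(t)=\frac{e^{-(1-\delta)t/16}}{1-\delta}.$$

*Along every solution trajectory of (3.1), for all $t\ge0$ and $s\in S$:*

*(i) $|u_s(t)-v_s^\lambda|\le2\eta(t)$ and $|f_{s,u(t)}(x_s(t))-v_s^\lambda|\le5\eta(t)$.*

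*(ii) From state $s$, each stationary strategy $x^i(t)$ guarantees $v_s^\lambda$ up to $5\eta(t)$.*

*(iii) The distance from $x^i(t)$ to the set of stationary optimal strategies is at most $K\eta(t)$, where $K$ depends only on $\Gamma$ and $\delta$.*

**Sketch proof.** Consider $\max\{\|R\|,2W\}$. When the energy term is the larger, best-response adjustment reduces it. Otherwise, in a state with the largest $|R_s|$, the continuation payoff moves in the correct direction. No other continuation payoff moves faster, so discounting reduces $|R_s|$. Appendix B gives the full proof. □

**Example 3.2.** Take two absorbing states, each with one action pair, with payoffs $0$ and $1$. Then $f_{s,u}-u_s=(1-\delta)(v_s^\lambda-u_s)$. The dynamic of LPX gives

$$u(t)-v^\lambda=t^{-(1-\delta)}\big(u(1)-v^\lambda\big).$$

So the rate $1/t$ stated in part (ii) of their Theorem 3.1 does not hold in general. Their convergence statement is unaffected.

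In the same game, every dynamic with $\|\dot u\|\le\beta\max_s|f_{s,u}(x_s)-u_s|$ satisfies

$$\|u(t)-v^\lambda\|\ge e^{-\beta(1-\delta)t}\|u(0)-v^\lambda\|.$$

For fixed $\beta$, the exponent in Theorem 3.1 is therefore best possible in this class up to a constant factor.

## 4. The best-response dynamic for limit-average payoffs

Theorem 3.1 has no literal counterpart without discounting. In the Big Match, Player 1 continues or stops, and Player 2 plays left or right. Continuing pays $0$ against left and $1$ against right. Stopping fixes the payoff for ever, at $1$ against left and $0$ against right. The limit-average value is $1/2$, and Player 1 can approach it but cannot guarantee it exactly (Blackwell and Ferguson, 1968).

Suppose her stopping probabilities do not depend on Player 2's actions. He can then play right until a later stop is very unlikely, and left thereafter, which holds her payoff near $0$. A successful dynamic must therefore respond to realised play, and must allow a positive error.

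Choose one of the two *schedules*

$$\phi(\tau)=\frac1{\tau\log^2\tau}\qquad\text{or}\qquad\phi(\tau)=\tau^{-1-\alpha},\quad0<\alpha<\gamma/4.\tag{4.1}$$

The first is the same for all games. The second needs a lower bound on the exponent in (2.1). For a large number $T$, define

$$\epsilon=\int_T^\infty\phi(\tau)\,d\tau,\tag{4.2}$$

which equals $1/\log T$ or $T^{-\alpha}/\alpha$, respectively.

Player 1 keeps continuation payoffs $u$, her own stationary strategy $x^1$, a conjecture $x^2$ about Player 2, and a counter $\tau_n$. She starts with $\tau_1=T$, and her interest rate is $\lambda_n=\phi(\tau_n)$. She proceeds as follows.

**Rehearsal.** Before play, she runs (3.1) with interest rate $\lambda_1$ for time $T^2$, from any initial condition allowed there. The endpoint is denoted by $(x(0),u(0))$.

**Adjustment.** During *period* $n$, the time interval $[n-1,n]$, she uses the interest rate $\lambda_n$ and follows, in every state,

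$$\begin{cases}\dot u_s=\min\{0,H_s\},\\ \dot x_s^i\in br_s^i(x_s^{-i})-x_s^i,\qquad i=1,2.\end{cases}\tag{4.3}$$

Thus she lowers a continuation payoff only when even a best response to her conjecture falls short of it.

**Play.** Stage $n$ takes place at time $n$. She plays the mixed action $x^1_{s_n}(n)$, records the *excess payoff* $\xi_n=r_n-u_{s_n}(n)$, and sets

$$\tau_{n+1}=\max\{T,\ \tau_n+\xi_n+\epsilon\}.\tag{4.4}$$

Good payoffs make her more patient, and bad payoffs make her less so.

The choice among solutions of (4.3) may depend on past play in any way. There are finitely many histories of each length, so every such choice defines a behavioural strategy in $\Gamma$. Write $\bar r_N=\frac1N\sum_{n\le N}r_n$.

**Theorem 4.1.** *Let $\Gamma$ be any finite zero-sum stochastic game with payoffs in $[0,1]$, and fix a schedule in (4.1). There is a $T_0$, depending only on these, with the following property. If Player 1 follows the rule above with $T\ge T_0$, then for every initial state $s$ and every strategy of Player 2:*

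*(i) For all $N\ge1$,*
$$\mathbb E[\bar r_N]\ge v_s-3\epsilon-\frac{4}{\epsilon\,\phi(T)\,N}.$$

*(ii) $\mathbb E[\liminf_{N\to\infty}\bar r_N]\ge v_s-3\epsilon$.*

*(iii) Almost surely, $\sum_n\lambda_n<\infty$ and $u(t)$ converges. Moreover, $\mathbb E[\sup_{t\ge0}\|u(t)-v\|]\le\epsilon$.*

**Sketch proof.** Relative to her continuation payoffs, Player 1's expected loss at a stage is bounded by the energy and by the descent of $u$ in the preceding period. The integral of the energy is bounded by the total descent of $u$, the variation of $\lambda_n$ and a small initial term. Since $u$ is monotone, a comparison with $v^{\lambda_n}$ bounds its total descent by a multiple of the variation of $v^{\lambda_n}$ and the initial error. The term $\epsilon$ in (4.4) pays for these variations. Appendix C gives the full proof. □

Player 2 has a mirror rule, obtained by exchanging the roles and replacing $r$ by $1-r$. If both players follow their rules with the same schedule and the same sufficiently large $T$, then

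$$v_s-3\epsilon\le\mathbb E[\liminf\bar r_N]\le\mathbb E[\limsup\bar r_N]\le v_s+3\epsilon.$$

They need not agree on continuation payoffs or interest rates.

## 5. Continuous-time fictitious play against an arbitrary opponent

In Section 4 the conjecture $x^2$ is formed by introspection. We now form it from observation, as in the state-dependent fictitious play of LPX. They assume an irreducible discounted game in which both players follow the process, and obtain convergence of beliefs. We drop these assumptions and obtain a payoff guarantee.

At time $t$ the state is $s(t)$, and the players use mixed actions $b(t)=(b^1(t),b^2(t))$, which are observed at once. The payoff flow is $r(t)=r_{s(t)}(b(t))$, and the state jumps to $z\ne s(t)$ at rate $P_{s(t),z}(b(t))$.

Formally, let $\mathbb 1_z(t)$ indicate that $s(t)=z$. A *play* consists of an adapted càdlàg state process and progressively measurable actions, on a filtered probability space satisfying the usual conditions, such that for each $z$

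$$Q_z(t)=\mathbb 1_z(t)-\mathbb 1_z(0)-\int_0^t\big(P_{s(\theta),z}(b(\theta))-\mathbb 1_z(\theta)\big)\,d\theta\tag{5.1}$$

is a martingale.

Player 1 obtains $u(0)$ and her initial belief $x^2(0)$ from the rehearsal. In period $n$ she uses the interest rate $\lambda_n$ and follows

$$\begin{cases}b^1(t)\in br^1_{s(t)}\big(x^2_{s(t)}(t)\big),\\ \dot x_z^2=\mathbb 1_z(t)\big(b^2(t)-x_z^2\big),\\ \dot u_z=\min\{0,H_z\},\qquad z\in S.\end{cases}\tag{5.2}$$

At time $n$ she updates the counter by (4.4), now with

$$\xi_n=\int_{n-1}^n\big(r(t)-u_{s(t)}(t)\big)\,dt.$$

Such plays exist, for example, if Player 2's action is a measurable function of time and the current state, or if he uses the mirror rule. In those cases, the equations between jumps and counter updates form a convex-valued inclusion of the standard kind, and one concatenates measurable selections of its solutions. The theorem places no restriction on how $b^2$ is generated.

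**Theorem 5.1.** *Let $\Gamma$, $\phi$ and $T\ge T_0$ be as in Theorem 4.1. In every play from state $s$ in which Player 1 performs the rehearsal and then follows (5.2) and (4.4), conclusions (i)–(iii) of Theorem 4.1 hold with $\bar r_N=\frac1N\int_0^Nr(t)\,dt$.*

The proof is in Appendix D. The bound on the descent of $u$ holds for arbitrary beliefs, so it carries over. The energy estimate is replaced by an identity for the payoff of a continuous-time best responder.

## 6. Discussion

The closest work is LPX, from which we take the best-response dynamic in auxiliary games, the state-dependent updating of beliefs, and the idea of a dynamic with a moving discount factor. Their $\delta$-converging dynamic finds the vector $v$, but it ignores realised play and so cannot supply good strategies in the Big Match.

Baudin and Laraki (2022) allow general nonincreasing revision rates for the continuation payoffs. In zero-sum games their dynamic converges exactly when that rate vanishes, and approximately otherwise. Sayin, Parise and Ozdaglar (2022), Chen et al. (2023) and Donmez, Arslantas and Sayin (2026) study related discrete-time processes, including versions that need less information than ours. All of these results concern discounted payoffs.

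For limit-average payoffs, Schoenmakers, Flesch and Thuijsman (2007) show that a natural fictitious play can fail to converge. Lee (2026) analyses Q-learning under an assumption that ensures stationary optimal strategies. The strategies of Mertens and Neyman (1981), and the low-memory strategies of Hansen, Ibsen-Jensen and Neyman (2025), apply to all finite games, but take solutions of the discounted games as given. We know of no earlier best-response process that guarantees the limit-average value up to $\epsilon$ in every finite zero-sum stochastic game.

Several ingredients of our proofs are borrowed.

- The counter (4.4), the form of the schedules and the argument of Lemma C.3 are adapted from Mertens and Neyman (1981).
- The energy calculation is due to Harris (1998) and Hofbauer and Sorin (2006).
- Vigeral (2010) and LPX also argue through the largest Bellman residual, and signed flows are familiar in control theory (Cortés, 2006).
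- Vrieze and Tijs (1982) combine fictitious play with decreasing value estimates, at a fixed discount factor.
- Appendix D adapts the fact that continuous-time fictitious play earns the payoff it anticipates; see Fudenberg and Levine (1995) and Monderer, Samet and Sela (1997).

The new step for limit-average payoffs is the pathwise bound on the cumulative cost of adjustment. It replaces the stage-by-stage optimality inequality of Mertens and Neyman.

Our players know $r$ and $P$, revise continuation payoffs in all states, and adjust in continuous time. The threshold $T_0$ depends on the game. Theorems 4.1 and 5.1 secure the value up to a small error, and do not claim that a weak opponent is fully exploited. We leave open whether a process with a bounded number of best-response evaluations per stage can give the same guarantee.

## Appendix A. Properties of the auxiliary games

**Lemma A.1.** *Let $F$ be the maximum of finitely many absolutely continuous functions $F_j$. Then $F$ is absolutely continuous and, for almost every $t$, $\dot F(t)=\dot F_j(t)$ for every $j$ with $F_j(t)=F(t)$.*

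**Proof.** The maximum is a Lipschitz function of its arguments. At a time when $F$ and all the $F_j$ are differentiable and $F_j=F$, the nonnegative function $F-F_j$ has a minimum, so its derivative is zero. □

**Lemma A.2.** *Fix $\lambda>0$, and let $u,u'\in\mathbb R^S$.*

*(i) $|g_s(a;u)-g_s(a;u')|\le(2+\lambda)\|u-u'\|$ for all $s$ and $a$.*

*(ii) If $u_s-u'_s=c=\max_z(u_z-u'_z)$, then $R_s(u)\le R_s(u')-\lambda c$. Consequently $\|u-v^\lambda\|\le\|R(u)\|/\lambda$.*

*(iii) If $L_s\ge-c$ for all $s$, then $x^1$ guarantees $u_s-c/\lambda$ in the discounted game from each state $s$.*

**Proof.** By (2.2),

$$g_s(a;u)-g_s(a;u')=P_s(a)(u-u')-(1+\lambda)(u_s-u'_s).\tag{A.1}$$

This gives (i) and the first claim of (ii). For the second claim, apply the first to $(u,v^\lambda)$ and to $(v^\lambda,u)$, and use (2.3).

For (iii), put $u'_z=u_z-c/\lambda$ for all $z$. Then $g_s(x_s^1,a^2;u')\ge0$, so $f_{s,u'}(x_s^1,a^2)\ge u'_s$ for all $s$ and $a^2$. Iterating this inequality along play proves the claim. □

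**Lemma A.3.** *Fix $\lambda$, and let $u(t)$ be absolutely continuous.*

*(i) If $\dot x_s^2=\kappa(b^2-x_s^2)$ with $\kappa(t)\in\{0,1\}$, and $b^1\in br_s^1(x_s^2)$, then*

$$\dot H_s=\kappa\big(g_s(b^1,b^2)-H_s\big)+P_s(b^1,x_s^2)\dot u-(1+\lambda)\dot u_s.\tag{A.2}$$

*(ii) If $\dot x_s^i\in br_s^i(x_s^{-i})-x_s^i$ for both players, then*

$$\dot w_s\le-w_s+\max_z\dot u_z-\min_z\dot u_z.\tag{A.3}$$

**Proof.** By Lemma A.1, $\dot H_s$ equals the derivative of $g_s(a^1,x_s^2;u)$ for every pure best response $a^1$. Averaging with respect to $b^1$ gives (A.2).

For (ii), put $b^i=x_s^i+\dot x_s^i$. The same argument gives

$$\dot L_s=g_s(b^1,b^2)-L_s+P_s(x_s^1,b^2)\dot u-(1+\lambda)\dot u_s.$$

Subtract this from (A.2) with $\kappa=1$. □

## Appendix B. Proof of Theorem 3.1

**Lemma B.1.** *Along (3.1), $u(t)\in[0,1]^S$, and $V=\max\{\|R\|,2W\}$ satisfies $V(t)\le2\lambda\eta(t)$.*

**Proof.** If $u_s=\max_zu_z>1$, then $f_{s,u}(x_s)<u_s$ and $\dot u_s\le0$. By Lemma A.1, $\max\{1,\max_zu_z\}$ is nonincreasing. The lower bound on $u$ is symmetric.

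The function $V$ is the maximum of the functions $R_s$, $-R_s$ and $2w_s$ over $s\in S$. Since $|g_s(x_s)|\le\|R\|+W\le3V/2$, we have $\sigma\le3V/16$. Consider a time at which $V>0$ and Lemma A.1 applies.

*Case 1: $V=2w_s$ for some $s$.* By (A.3),

$$\dot V\le-V+4\sigma\le-V/4.$$

*Case 2: $V=R_s$ for some $s$.* Then $g_s(x_s)\ge V-W\ge V/2$, so $\dot u_s=\sigma\ge\delta V/16$. The quantity $R_s+(1+\lambda)u_s$ is the value of the matrix game $\lambda r_s+P_su$, and is therefore 1-Lipschitz in $u$. As $\|\dot u\|\le\sigma$,

$$\dot V\le\sigma-(1+\lambda)\sigma=-\lambda\sigma\le-(1-\delta)V/16.$$

The case $V=-R_s$ is symmetric.

Almost everywhere on $\{V=0\}$ we have $\dot V=0$. Hence $\dot V\le-(1-\delta)V/16$ almost everywhere. Since $f_{s,u}$ and $u_s$ lie in $[0,1]$, we have $V(0)\le2/\delta=2\lambda/(1-\delta)$. The bound follows. □

**Proof of Theorem 3.1.** Lemmas A.2(ii) and B.1 give $\|u-v^\lambda\|\le2\eta$. Also $|f_{s,u}(x_s)-u_s|\le3\delta V/2\le3\eta$. This proves (i).

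We have $L_s\ge R_s-w_s\ge-3\lambda\eta$. By Lemma A.2(iii), $x^1$ guarantees $u_s-3\eta\ge v_s^\lambda-5\eta$. The argument for Player 2 is symmetric, which proves (ii).

For (iii), Lemma A.2(i) gives

$$g_s(x_s^1,a^2;v^\lambda)\ge-(4+5\lambda)\eta\quad\text{for all }s,a^2.$$

Consider the linear system $p_s\in\Delta(A^1_s)$, $g_s(p_s,a^2;v^\lambda)\ge0$, for all $s$ and $a^2$. It has a solution by (2.3), and every solution is a stationary optimal strategy by Lemma A.2(iii). Hoffman (1952) proves that the distance from a point to the solution set of a consistent finite linear system is at most a constant, depending on the system, times its largest violation. This proves (iii) for Player 1, and Player 2 is treated in the same way. □

## Appendix C. Proof of Theorem 4.1

The first lemma determines $T_0$.

**Lemma C.1.** *For all sufficiently large $T$:*

*(i) $\epsilon\le1/(20d)$, $\phi(T)\le\epsilon^2$, and $\|v^\lambda-v\|\le\epsilon^2$ whenever $0<\lambda\le\phi(T)$.*

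*(ii) If $\tau,\tau'\ge T$ and $|\tau-\tau'|\le2$, then*
$$\|v^{\phi(\tau')}-v^{\phi(\tau)}\|+|\phi(\tau')-\phi(\tau)|\le\epsilon^3\phi(\tau).$$

*(iii) After any rehearsal, $u(0)\in[0,1]^S$, and each of $\|u(0)-v^{\lambda_1}\|$, $W(0)$ and $\max_sH_s(0)$ is at most $\epsilon^2$.*

**Proof.** For both schedules, $\epsilon\to0$, and for large $T$ we have $\epsilon\ge T^{-\gamma/4}$ and $T^{-5/4}\le\phi(T)\le1/T$. Together with (2.1), this gives (i).

For large $\theta$, $|\phi'(\theta)|\le2\phi(\theta)/\theta$. Hence (2.1) gives

$$\Big\|\frac{d}{d\theta}v^{\phi(\theta)}\Big\|+|\phi'(\theta)|\le2(C+1)\frac{\phi(\theta)^\gamma}{\theta}\le2(C+1)\,\phi(\theta)\,\frac{\theta^{-\gamma}}{\theta\phi(\theta)}.$$

The last fraction equals $\theta^{-\gamma}\log^2\theta$ or $\theta^{\alpha-\gamma}$. Its supremum over $\theta\ge T$ is $o(\epsilon^3)$, in the second case because $4\alpha<\gamma$. For large $T$ we also have $\phi(\theta)\le2\phi(\tau)$ for $\theta$ between $\tau$ and $\tau'$. Integration gives (ii).

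In the rehearsal, $1-\delta=\lambda_1/(1+\lambda_1)\ge T^{-5/4}/2$. Therefore

$$\eta(T^2)\le2T^{5/4}\exp(-T^{3/4}/32)=o(\epsilon^2).$$

Part (iii) follows from Theorem 3.1(i), Lemma B.1 and the inequality $H_s\le3V/2$. □

Fix such a $T$ from now on. Define

$$J_n=\|v^{\lambda_{n+1}}-v^{\lambda_n}\|+|\lambda_{n+1}-\lambda_n|,\qquad K_N=\epsilon^2+\sum_{n<N}J_n,$$

and denote the total descent of the continuation payoffs by

$$D(t)=\sum_z\big(u_z(0)-u_z(t)\big).$$

The next two lemmas apply to the processes of both Sections 4 and 5.

**Lemma C.2.** *Suppose that, after the rehearsal, $\dot u_z=\min\{0,H_z\}$ for all $z$, where $H_z$ is computed in period $n$ from $\lambda_n$ and an arbitrary path $x^2(t)$. Then, for $t\in[N-1,N]$,*

$$u(t)\in[0,1]^S,\qquad\|u(t)-v^{\lambda_N}\|\le K_N,\qquad D(t)\le2dK_N.$$

**Proof.** Every coordinate is nonincreasing, so $u_z\le1$. If $u_z=\min_{z'}u_{z'}<0$, then $g_z(a)>0$ for all $a$ by (2.2), so $\dot u_z=0$. By Lemma A.1, $u$ stays nonnegative.

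In period $n$, put

$$m(t)=\max\big\{0,\ \max_z\big(v_z^{\lambda_n}-u_z(t)\big)\big\}.$$

Suppose $m>0$ and $z$ attains the maximum. Lemma A.2(ii) and (2.3) give $H_z\ge R_z(u,\lambda_n)\ge\lambda_nm>0$, so $\dot u_z=0$. By Lemma A.1, $m$ does not increase within a period. It increases by at most $J_n$ between periods $n$ and $n+1$, and $m(0)\le\epsilon^2$. Thus $m\le K_N$ in period $N$.

By Lemma C.1(iii) we also have $\|u(0)-v^{\lambda_N}\|\le K_N$. Hence

$$v_z^{\lambda_N}-K_N\le u_z(t)\le u_z(0)\le v_z^{\lambda_N}+K_N,$$

which gives the remaining claims. □

**Lemma C.3.** *Let $u$ be as in Lemma C.2. Let $r(t)$ and $U(t)$ be jointly measurable processes with values in $[0,1]$, and let the counter follow (4.4) with $\xi_n=\int_{n-1}^n(r-U)\,dt$. Suppose that $M$ is a right-continuous martingale with $M(0)=0$ and that, almost surely, for all $N\ge1$ and $t\in[N-1,N)$,*

$$U(t)\ge u_s(0)+M(t)-\sum_{n<N}\lambda_n\xi_n-14dK_N.\tag{C.1}$$

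*Then conclusions (i)–(iii) of Theorem 4.1 hold with $\bar r_N=\frac1N\int_0^Nr\,dt$.*

**Proof.** Put $\Lambda_N=\sum_{n<N}\lambda_n$. Since $|\xi_n|\le1$, we have $|\tau_{n+1}-\tau_n|\le2$. Lemma C.1(ii) therefore gives

$$K_N\le\epsilon^2+\epsilon^3\Lambda_N.\tag{C.2}$$

By (4.4) and the monotonicity of $\phi$,

$$\lambda_n(\xi_n+\epsilon)\le\lambda_n(\tau_{n+1}-\tau_n)\le\int_{\tau_n}^{\tau_{n+1}}\phi+2|\lambda_{n+1}-\lambda_n|.$$

Summing and using (4.2), we obtain

$$\sum_{n<N}\lambda_n\xi_n\le\epsilon-\epsilon\Lambda_N+2K_N.$$

Insert this bound, (C.2) and $u_s(0)\ge v_s-2\epsilon^2$ into (C.1). As $\epsilon\le1/(20d)$,

$$\begin{aligned}U(t)&\ge v_s-\epsilon-18d\epsilon^2+M(t)+(\epsilon-16d\epsilon^3)\Lambda_N\\&\ge v_s-2\epsilon+M(t)+\frac\epsilon2\Lambda_N.\end{aligned}\tag{C.3}$$

Taking expectations, and using $U\le1$ and monotone convergence, gives

$$\mathbb E[U(t)]\ge v_s-2\epsilon,\qquad\mathbb E[\Lambda_\infty]\le4/\epsilon.\tag{C.4}$$

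By (C.3), $2-M$ is a nonnegative martingale. Hence $M(t)$ converges almost surely to a limit $M_\infty$, and $\mathbb E[M_\infty]\ge0$ by Fatou's lemma. Using (C.3) again,

$$\mathbb E\big[\liminf_{t\to\infty}U(t)\big]\ge v_s-2\epsilon.\tag{C.5}$$

We now pass from $U$ to the payoffs. If $\tau_{n+1}>T$, then $\tau_{n+1}-\tau_n=\xi_n+\epsilon$. If $\tau_{n+1}=T$, then $\tau_{n+1}-\tau_n\le0$ and $\lambda_{n+1}=\phi(T)$. Since $\xi_n\ge-1$, in both cases

$$\tau_{n+1}-\tau_n\le\xi_n+\epsilon+\lambda_{n+1}/\phi(T).$$

Summing over $n\le N$, and using $\tau_{N+1}\ge\tau_1$, gives

$$\bar r_N\ge\frac1N\int_0^NU\,dt-\epsilon-\frac{\Lambda_\infty}{\phi(T)N}.$$

Conclusion (i) follows from (C.4). Conclusion (ii) follows from (C.5), because $\Lambda_\infty<\infty$ almost surely.

Finally, $u$ is monotone and bounded, so it converges. Lemmas C.1(i) and C.2, together with (C.2), give

$$\sup_t\|u(t)-v\|\le2\epsilon^2+\epsilon^3\Lambda_\infty.$$

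The expectation of the right side is at most $6\epsilon^2\le\epsilon$, which proves (iii). □

It remains to bound the cost of imperfect adjustment. Let $L_z^n$ denote $L_z$ at the end of period $n$, computed with $\lambda_n$.

**Lemma C.4.** *Along every realisation of the process of Section 4,*

$$\sum_{n<N}\min_zL_z^n\ge-5D(N)-2K_N.$$

**Proof.** Put $D_n=D(n)-D(n-1)$. Since $\dot u\le0$, (A.3) gives $\dot w_z\le-w_z+\dot D$ within a period. By Lemma A.1, also $\dot W\le-W+\dot D$.

Replacing $\lambda_n$ by $\lambda_{n+1}$ adds $(\lambda_{n+1}-\lambda_n)(r_z(a)-u_z)$ to $g_z(a)$. As $r_z(a)\in[0,1]$, this changes $W$ by at most $|\lambda_{n+1}-\lambda_n|$. Integrating over the first $N$ periods therefore gives

$$\int_0^NW\,dt\le W(0)+D(N)+\sum_{n<N}|\lambda_{n+1}-\lambda_n|\le D(N)+K_N.\tag{C.6}$$

Now fix $t$ in period $n$, and compute all quantities with $\lambda_n$. By (A.1) and the monotonicity of $u$, we have $R_z(n)\ge R_z(t)-D_n$. The energy inequality gives $w_z(n)\le w_z(t)+D_n$. Moreover,

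$$R_z(t)\ge H_z(t)-w_z(t)\ge\dot u_z(t)-W(t).$$

Hence

$$L_z^n\ge R_z(n)-w_z(n)\ge\dot u_z(t)-2W(t)-2D_n.$$

Integrating over the period yields $L_z^n\ge-3D_n-2\int_{n-1}^nW\,dt$. Sum over $n<N$ and apply (C.6). □

**Proof of Theorem 4.1.** Let $\mathcal F_n$ be generated by the history up to and including $s_n$. Then $\lambda_n$, $x(n)$ and $u(n)$ are $\mathcal F_n$-measurable. Put

$$U_n=u_{s_n}(n),\qquad Y_n=\lambda_n\xi_n+u_{s_{n+1}}(n)-U_n.$$

If $y_n$ is Player 2's mixed action at stage $n$, then (2.2) gives

$$\mathbb E[Y_n\mid\mathcal F_n]=g_{s_n}\big(x^1_{s_n}(n),y_n;u(n),\lambda_n\big)\ge L_{s_n}^n.$$

The sums $M_N=\sum_{n<N}(Y_n-\mathbb E[Y_n\mid\mathcal F_n])$ form a martingale with $M_1=0$. Furthermore, $U_1\ge u_s(0)-D_1$ and

$$U_{n+1}\ge u_{s_{n+1}}(n)-D_{n+1}=U_n+Y_n-\lambda_n\xi_n-D_{n+1}.$$

Summing and applying Lemma C.4, we obtain

$$U_N\ge u_s(0)+M_N-\sum_{n<N}\lambda_n\xi_n-6D(N)-2K_N.$$

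By Lemma C.2, $6D(N)+2K_N\le14dK_N$. Set $U(t)=U_N$, $r(t)=r_N$ and $M(t)=M_N$ for $t\in[N-1,N)$. Then (C.1) holds, and Lemma C.3 completes the proof. □

## Appendix D. Proof of Theorem 5.1

Lemma C.2 applies to (5.2). We verify (C.1) for $U(t)=u_{s(t)}(t)=\sum_zu_z(t)\mathbb 1_z(t)$.

Put $M(t)=\sum_z\int_0^tu_z\,dQ_z$. Each $u_z$ is continuous, adapted, bounded and monotone. Integration by parts, (5.1) and (2.2) give

$$U(t)=u_s(0)+M(t)+\int_0^t\Big[g_{s(\theta)}(b(\theta))-\lambda(\theta)\big(r(\theta)-U(\theta)\big)+\dot u_{s(\theta)}(\theta)\Big]d\theta,\tag{D.1}$$

where $\lambda(\theta)=\lambda_n$ in period $n$. This identity shows that the local martingale $M$ is bounded on bounded time intervals, so it is a martingale.

Apply (A.2) in state $z$ with $\kappa=\mathbb 1_z$. In the current state take the best response actually played, and in the other states take any best response. Since $H_z\ge\dot u_z$, $\dot u\le0$ and $\lambda\le1$, we obtain

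$$\mathbb 1_z\,g_z(b)\ge\dot H_z+3\dot u_z,$$

where the left side is read as zero if $z$ is not the current state. Summing over $z$ gives

$$g_{s(\theta)}(b(\theta))\ge\sum_z\dot H_z-3\dot D.$$

Let $t\in[N-1,N)$. Between periods $n$ and $n+1$, each $H_z$ changes by at most $|\lambda_{n+1}-\lambda_n|$. Also $H_z(0)\le\epsilon^2$, while $H_z(t)\ge R_z(t)\ge-3K_N$ by (2.3) and Lemmas A.2(i) and C.2. Therefore

$$\int_0^tg_{s(\theta)}(b(\theta))\,d\theta\ge-4dK_N-3D(t).$$

For the other terms of (D.1), we have $\int_0^t\dot u_{s(\theta)}(\theta)\,d\theta\ge-D(t)$ and

$$\int_0^t\lambda(r-U)\,d\theta\le\sum_{n<N}\lambda_n\xi_n+\lambda_N.$$

Since $\lambda_N\le\epsilon^2\le K_N$ and $D(t)\le2dK_N$, it follows that

$$U(t)\ge u_s(0)+M(t)-\sum_{n<N}\lambda_n\xi_n-(12d+1)K_N.$$

This implies (C.1), and Lemma C.3 completes the proof. □

## References

Aubin, J.-P., Cellina, A., 1984. Differential Inclusions. Springer, Berlin.

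Baudin, L., Laraki, R., 2022. Fictitious play and best-response dynamics in identical interest and zero-sum stochastic games. Proc. 39th International Conference on Machine Learning, PMLR 162, 1664–1690.

Bewley, T., Kohlberg, E., 1976. The asymptotic theory of stochastic games. Math. Oper. Res. 1, 197–208.

Blackwell, D., Ferguson, T.S., 1968. The Big Match. Ann. Math. Stat. 39, 159–163.

Chen, Z., Zhang, K., Mazumdar, E., Ozdaglar, A., Wierman, A., 2023. A finite-sample analysis of payoff-based independent learning in zero-sum stochastic games. arXiv:2303.03100.

Cortés, J., 2006. Finite-time convergent gradient flows with applications to network consensus. Automatica 42, 1993–2000.

Donmez, A.S., Arslantas, Y., Sayin, M.O., 2026. Actor-dual-critic dynamics for zero-sum and identical-interest stochastic games. arXiv:2602.00606.

Fudenberg, D., Levine, D.K., 1995. Consistency and cautious fictitious play. J. Econ. Dyn. Control 19, 1065–1089.

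Hansen, K.A., Ibsen-Jensen, R., Neyman, A., 2025. Stochastic games with limited public memory. arXiv:2505.02623.

Harris, C., 1998. On the rate of convergence of continuous-time fictitious play. Games Econ. Behav. 22, 238–259.

Hofbauer, J., Sorin, S., 2006. Best response dynamics for continuous zero-sum games. Discrete Contin. Dyn. Syst., Ser. B 6, 215–224.

Hoffman, A.J., 1952. On approximate solutions of systems of linear inequalities. J. Res. Natl. Bur. Stand. 49, 263–265.

Lee, J., 2026. Dual-anchoring accelerates stochastic fixed-point iteration. arXiv:2611.41468.

Leslie, D.S., Perkins, S., Xu, Z., 2020. Best-response dynamics in zero-sum stochastic games. J. Econ. Theory 189, 105095.

Mertens, J.-F., Neyman, A., 1981. Stochastic games. Int. J. Game Theory 10, 53–66.

Monderer, D., Samet, D., Sela, A., 1997. Belief affirming in learning processes. J. Econ. Theory 73, 438–452.

Sayin, M.O., Parise, F., Ozdaglar, A., 2022. Fictitious play in zero-sum stochastic games. SIAM J. Control Optim. 60, 2095–2114.

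Schoenmakers, G., Flesch, J., Thuijsman, F., 2007. Fictitious play in stochastic games. Math. Methods Oper. Res. 66, 315–325.

Shapley, L., 1953. Stochastic games. Proc. Natl. Acad. Sci. USA 39, 1095–1100.

Vigeral, G., 2010. Evolution equations in discrete and continuous time for nonexpansive operators in Banach spaces. ESAIM Control Optim. Calc. Var. 16, 809–832.

Vrieze, O., Tijs, S., 1982. Fictitious play applied to sequences of games and discounted stochastic games. Int. J. Game Theory 11, 71–85.
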